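# BASIL: A Level-Curve Method for Derivative-Free Optimization, and the Sharp Cost of Temporal Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth nonconvex function of $n$ variables whose values pass through a noisy, monotone, time-varying channel. Yao and Xie state an $O(\varepsilon^{-2})$ oracle bound for this problem above a noise floor, conditionally on four assumptions about the run of their algorithm. We give a randomized method, BASIL (BAlanced SIgns about a Level curve), that needs no assumption on its run and reaches every accuracy $\varepsilon$. If the level curves of the channel lie in a class of pseudo-dimension $r$, it uses $O((n+r)\varepsilon^{-2})$ evaluations in expectation above an explicit noise threshold, and polynomially many below it. The bound is independent of the amplitude and speed of the drift and needs no upper bound on the channel gain. Above the threshold and in high dimension, the factor $n+r$ is optimal. In the same regime, the minimax complexity under additive polynomial drift of degree $p$ is $\Theta(n\varepsilon^{-2}+p\,\varepsilon^{-1})$. The lower bounds rest on showing that drift and noise together act as a feedback delay.

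## 1. Introduction

An instrument used over a long series of experiments rarely keeps its calibration. Its offset wanders, its gain changes, and its response need not be linear. The best design stays where it is, but readings taken at different times no longer share a scale.

We consider the problem $\min_{x\in\mathbb R^n}f(x)$ in the observation model of Yao and Xie [20]. One point is queried at each time $t=1,2,\dots$, and a query at $y$ returns

$$F_t=\varphi(f(y),t)+\xi_t. \tag{1.1}$$

Here $\varphi(\cdot,t)$ is unknown and increasing, and the noise $\xi_t$ has mean zero and variance at most $\sigma^2$. Throughout, $\nabla f$ is $L$-Lipschitz and $f(x_0)-\inf f\le\Delta$. We seek a point with $\|\nabla f\|\le\varepsilon$, and we write

$$T:=L\Delta/\varepsilon^2\ge1,\qquad \omega:=\sqrt n\,L/\varepsilon^2 .$$

The letters $C,C_0,C_1$ denote positive absolute constants, which we do not optimize.

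The main theorem of [20, Section 4] bounds the expected number of evaluations of the TOBYQA method by $O(T)$, for $\varepsilon$ above a noise floor. It assumes that, along the run, the sample radius stays in a fixed range, the model gradient is probably accurate, the acceptance test has small bias, and the regularization weight stays bounded. These assumptions absorb the costs of dimension and drift. Indeed, Xia and Yuan [19] show that $\Omega(nT)$ evaluations are necessary in high dimension even with exact, static values.

Unconditional results cover more limited channels. Random probing turns additive errors that are independent of the probe into variance [7]. In this way Akhavan et al. [1] obtain $O(n^2\varepsilon^{-6})$ evaluations, with a constant that grows with the size of the errors. Robert and Bianchin [13, 14] allow the objective itself to move. The bound of [14] is $O(nT)$ when the average change per step is $O(\varepsilon^2/(nL))$. Comparison-based methods [3, 6] are invariant under a fixed increasing transformation, and noisy comparisons are treated in [5]. They need two values on a common scale, which (1.1) does not supply.

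Two obstacles remain. The channel may change far more between consecutive queries than $f$ varies over the sample set. Its gain may also differ by arbitrary factors between times, so that a few observations dominate any least-squares fit.

BASIL fits one *level curve* $t\mapsto\varphi(z,t)$ using order comparisons only. It then records whether each held-out observation lies above or below that curve. Suppose the level curves are within $\delta$ of a known class of pseudo-dimension $r$, and the noise law does not depend on the query point. Theorem 4.1 then gives the expected complexity

$$O\!\left(\frac{L\Delta}{\varepsilon^2}\Big(n+r+\frac{n^2L^2(\sigma^2+\delta^2)}{\varepsilon^4}\Big)\right). \tag{1.2}$$

Noise that depends on the query point adds one term, which is negligible when $\omega\sigma\le1$. For additive polynomial drift of degree $p$, Theorem 4.4 lowers the drift term from $pT$ to $p\sqrt T$. Theorem 5.2 shows that both $rT$ and $p\sqrt T$ are sharp.

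Several ingredients are borrowed. The fit is a variant of regression depth [15], and the signed average is the basic estimator of one-bit sensing [11]. Removing an unknown baseline by randomization appears in [7, 8], and our use of the Poincaré inequality follows [1]. The lower bounds use the chain function of Carmon et al. [4] and the round-by-round argument of parallel optimization [9, 21]. Two polynomial estimates are quoted from Rakhmanov [12] and de Wolf [18].

## 2. The BASIL Algorithm

This section specifies the channel model, the baseline fit, and the step.

### 2.1. The Level-Curve Model

**Assumption 2.1 (Channel).** Given everything that precedes it, $\xi_t$ has a law depending only on $t$ and the query point, with mean zero and variance at most $\sigma^2$. The function $\varphi$ is fixed before the run and satisfies

$$\varphi(z',t)-\varphi(z,t)\ge z'-z\qquad(z'>z). \tag{2.1}$$

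Any known positive lower bound on the gain reduces to (2.1) by rescaling the observations. We do not assume that $\varphi$ is continuous. The noise is called *location-free* if its law does not depend on the query point.

A set $\mathcal H\subset\mathbb R^m$ *shatters* an index set $S$ if there are thresholds $(c_t)_{t\in S}$ such that the vectors $(\theta_t-c_t)_{t\in S}$, $\theta\in\mathcal H$, realize all $2^{|S|}$ strict sign patterns. The *pseudo-dimension* of $\mathcal H$ is the largest size of a shattered set. For a linear space it equals the dimension.

Iteration $k$ uses the window of times $W_k=\{km+1,\dots,(k+1)m\}$.

**Assumption 2.2 (Level curves).** For each $k$ we know a set $\mathcal H_k\subset\mathbb R^{W_k}$ of pseudo-dimension at most $r$, where $r\ge1$. For every $z\in f(\mathbb R^n)$, some $\theta\in\mathcal H_k$ satisfies

$$\frac1m\sum_{t\in W_k}|\varphi(z,t)-\theta_t|\le\delta .$$

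We take the suprema and minimizers over $\mathcal H_k$ below to be measurable. This can always be arranged for semialgebraic classes, which include all our examples.

### 2.2. Baseline Fit and Sign Step

Put $h=\varepsilon/(100L)$ and $s_\varepsilon=h\varepsilon/\sqrt{n+2}$, so that $1/s_\varepsilon=\Theta(\omega)$. Define the dither scale

$$\nu=\begin{cases}400(\sigma+\delta)&\text{for location-free noise},\\ 400(\sigma+\delta)+(400\sigma)^2/s_\varepsilon&\text{otherwise}.\end{cases} \tag{2.2}$$

For a sufficiently large $C_0$, the window length must satisfy

$$m\ge C_0\max\{r,\ n(1+\nu^2/s_\varepsilon^2)\}. \tag{2.3}$$

At each time we draw three independent variables:

- a probe $v_t$, uniform in the ball of radius $\sqrt{n+2}$, so that $\mathbb E\,v_tv_t^\top=I$;
- a fair label $\beta_t\in\{0,1\}$;
- a dither $\zeta_t$ with distribution function $(1+\tanh)/2$.

We query $x_k+hv_t/\sqrt{n+2}$ and set $Y_t=F_t+\nu\zeta_t$. Let $\operatorname{sgn}a=1$ for $a>0$ and $-1$ otherwise. The observations with label $1$ determine the baseline

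$$\hat\theta\in\arg\min_{\theta\in\mathcal H_k}\max_{\theta'\in\mathcal H_k}\hat B(\theta,\theta'),\qquad
\hat B(\theta,\theta')=\frac2m\sum_{t\in W_k}\beta_t\operatorname{sgn}(Y_t-\theta_t)\operatorname{sgn}(\theta'_t-\theta_t). \tag{2.4}$$

Both extrema are attained because $\hat B$ takes finitely many values. The remaining observations determine the direction

$$G_k=\frac1m\sum_{t\in W_k}(1-\beta_t)\operatorname{sgn}(Y_t-\hat\theta_t)\,v_t . \tag{2.5}$$

### 2.3. Algorithm Summary

**Algorithm 2.1 (BASIL).** For $k=0,1,2,\dots$:

1. Collect $(v_t,\beta_t,Y_t)$ for $t\in W_k$.
2. Compute $\hat\theta$ from (2.4) and $G_k$ from (2.5).
3. Set $d_k=G_k/\|G_k\|$, or $d_k=0$ if $G_k=0$.
4. Set $x_{k+1}=x_k-hd_k$.

We count evaluations only. For a general class, solving (2.4) may be computationally expensive.

## 3. Theoretical Properties of the Recovered Direction

We fix one iteration, condition on the past, and drop the index $k$. Write $g=\nabla f(x)$, $\bar g=g/\|g\|$, and $Z=f(x+hv/\sqrt{n+2})$ for a generic probe $v$.

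### 3.1. Geometry of a Random Probe

The function $u\mapsto f(x+hu)-h\langle g,u\rangle$ is $Lh^2$-Lipschitz on the unit ball. The uniform law on that ball is the law of the first $n$ coordinates of a uniform point of the sphere $S^{n+1}$. The Poincaré inequality on this sphere bounds the variance of the function by $L^2h^4/(n+1)$. Hence

$$Z=\mathbb EZ+\frac{h}{\sqrt{n+2}}\big(\langle g,v\rangle+\rho(v)\big),\qquad \mathbb E\rho=0,\quad \mathbb E\rho^2\le(2Lh)^2=(\varepsilon/50)^2. \tag{3.1}$$

**Lemma 3.1 (Monotone responses).** *Let $\|g\|\ge\varepsilon$. Then $Z$ has no atoms. Choose $z_\pm$ with $\mathbb P(Z<z_-)=\mathbb P(Z>z_+)=1/16$. For a bounded nondecreasing function $M$, put $V=\mathbb E[M(Z)v]$. Then:*

1. *$V$ lies in the convex cone $\mathcal K=\{a:\|a\|\le\sqrt2\,\langle a,\bar g\rangle\}$;*
2. *$z_+-z_-\ge s_\varepsilon$;*
3. *$\langle V,\bar g\rangle\ge\big(M(z_+)-M(z_-)\big)/30$.*

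*Proof.* On the probing ball, $\|\nabla f-g\|\le\|g\|/100$. So $f$ is strictly increasing there along every unit vector $a$ with $\langle a,\bar g\rangle>1/100$. By Fubini's theorem $Z$ has no atoms. Pairing $v$ with its reflection in $a^\perp$ gives $\langle V,a\rangle\ge0$. Take $a=\bar g$, and then $a=(\bar g-a')/\sqrt2$ for unit vectors $a'\perp\bar g$. It follows that the component of $V$ orthogonal to $\bar g$ has norm at most $\langle V,\bar g\rangle$, which proves part 1.

The variable $X=\langle v,\bar g\rangle$ is symmetric, with density at most

$$\frac{\Gamma(n/2+1)}{\sqrt{\pi(n+2)}\,\Gamma((n+1)/2)}\le\frac1{\sqrt{2\pi}}<\frac12 .$$

By (3.1), $Z=\mathbb EZ+s(X+\tilde\rho)$ with $s\ge s_\varepsilon$ and $\mathbb E\tilde\rho^2\le50^{-2}$. If $Z$ lies in a given interval of length $s$, then either $|\tilde\rho|>1/4$ or $X$ lies in a given interval of length $3/2$. This has probability at most $16/2500+3/4<7/8$, which proves part 2.

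For $y\in[z_-,z_+]$, let $E=\{Z>y\}$, and let $E'=\{X>c\}$ have the same probability. That probability lies in $[1/16,15/16]$. The upper $1/16$-quantile of $X$ is at least $7/8$, so symmetry gives $\mathbb E[X1_{E'}]\ge7/128$. Among events of its probability, $E$ maximizes the integral of $X+\tilde\rho$. Therefore

$$\mathbb E[X1_E]\ge\mathbb E[X1_{E'}]-\mathbb E|\tilde\rho|\ge\tfrac7{128}-\tfrac1{50}>\tfrac1{30}.$$

For all other $y$, part 1 gives $\mathbb E[X1_{Z>y}]\ge0$. Part 3 follows from $\mathbb E[XM(Z)]=\int\mathbb E[X1_{Z>y}]\,dM(y)$. ∎

By part 1, a poor baseline can weaken the signal at a given time but cannot reverse it. It is therefore enough for the baseline to be useful at a constant fraction of the times.

### 3.2. Scale-Free Recovery of a Baseline

Let $\chi(a)=\mathbb E\operatorname{sgn}(a+\nu\zeta)$. This is $\tanh(a/\nu)$ for $\nu>0$ and $\operatorname{sgn}a$ for $\nu=0$. If $\nu=0$, then $\sigma=\delta=0$, and we read $0/\nu$ as $0$ and $s_\varepsilon/\nu$ as $\infty$. Define the nonincreasing function

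$$b_t(c)=\mathbb E\,\chi(\varphi(Z,t)-c).$$

Call $t$ *balanced* for $\theta$ if $|b_t(\theta_t)|\le3/4$.

**Lemma 3.2 (Balanced times).** *Let $\|g\|\ge\varepsilon$. With probability at least $0.95$, at least $m/40$ times have label $0$ and are balanced for $\hat\theta$.*

*Proof.* Let $z^*$ be a median of $Z$, and let $\theta^*\in\mathcal H$ approximate $\varphi(z^*,\cdot)$ as in Assumption 2.2. The variable $\chi(\varphi(Z,t)-\varphi(z^*,t))$ lies in $[0,1]$ on $\{Z>z^*\}$ and in $[-1,0]$ on $\{Z<z^*\}$. Its mean therefore has modulus at most $1/2$. Put $\kappa_t=|\theta_t^*-\varphi(z^*,t)|/\nu$. Since $\tanh$ is $1$-Lipschitz,

$$|b_t(\theta^*_t)|\le\tfrac12+\kappa_t,\qquad \frac1m\sum_t\kappa_t\le\delta/\nu .$$

Set $B(\theta,\theta')=m^{-1}\sum_tb_t(\theta_t)\operatorname{sgn}(\theta'_t-\theta_t)$. For all $\theta,\theta'$,

$$|\mathbb E\hat B(\theta,\theta')-B(\theta,\theta')|\le\sigma/\nu,\qquad B(\theta^*,\theta')\le\tfrac12+\delta/\nu. \tag{3.2}$$

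Let $S_t$ be the $t$-th summand of $B(\theta,\theta^*)$. Monotonicity of $b_t$ gives $S_t\ge-|b_t(\theta_t^*)|\ge-\frac12-\kappa_t$. If $t$ is not balanced for $\theta$, then either $S_t>3/4$ or $\kappa_t>1/4$. In both cases $S_t\ge\frac34-6\kappa_t$. Writing $\gamma(\theta)$ for the fraction of balanced times, we get

$$B(\theta,\theta^*)\ge\tfrac34-\tfrac54\gamma(\theta)-6\delta/\nu. \tag{3.3}$$

We next bound three deviations, with suprema over $\theta\in\mathcal H$:

$$D_1=\sup|(\hat B-\mathbb E\hat B)(\theta^*,\theta)|,\qquad D_2=\sup|(\hat B-\mathbb E\hat B)(\theta,\theta^*)|,$$

$$D_3=\sup\Big|\frac1m\sum_t(\beta_t-\tfrac12)1\{|b_t(\theta_t)|\le\tfrac34\}\Big|.$$

Compare each $\theta_t$ with one fixed threshold. By Sauer's lemma, at most $\mathcal N=(em/r)^r$ patterns occur. Weak comparisons are covered too, because ties among finitely many vectors can be removed by moving the thresholds slightly.

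In each $D_i$ the summands are independent and bounded by $2$. Given the data, they depend on $\theta_t$ through at most two threshold comparisons. Symmetrization and Massart's finite-class lemma [16, Chapter 26] give

$$\mathbb ED_i\le4\sqrt{2\log(2\mathcal N^2)/m}.$$

Since $m\ge C_0r$ with $C_0$ large, Markov's inequality shows that all three are at most $1/40$ with probability at least $0.95$.

On that event, $\hat B(\hat\theta,\theta^*)\le\max_{\theta'}\hat B(\theta^*,\theta')$ and (3.2) yield

$$B(\hat\theta,\theta^*)\le\tfrac12+(\delta+2\sigma)/\nu+\tfrac1{20}.$$

With (3.3), this gives $\frac54\gamma(\hat\theta)\ge\frac14-\frac7{400}-\frac1{20}>\frac18$. The fraction of times that are balanced and have label $0$ is then at least $\gamma(\hat\theta)/2-D_3\ge1/40$. ∎

### 3.3. Alignment with the Latent Gradient

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2 and the choices (2.2)–(2.3), if $\|g\|\ge\varepsilon$, then $\mathbb E\langle g,d\rangle\ge0.3\,\|g\|$.*

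*Proof.* Condition on all labels and on the data with label $1$. This fixes $\hat\theta$, and the other data remain independent with their original laws. Suppose the event of Lemma 3.2 holds. Define

$$M_t(z)=\begin{cases}\mathbb E_{\xi_t}\,\chi(\varphi(z,t)+\xi_t-\hat\theta_t)&\text{for location-free noise},\\ \chi(\varphi(z,t)-\hat\theta_t)&\text{otherwise}.\end{cases}$$

Each $M_t$ is nondecreasing. We claim that at a balanced time

$$M_t(z_+)-M_t(z_-)\ge0.03\min\{1,s_\varepsilon/\nu\}. \tag{3.4}$$

Let $a_\pm=\varphi(z_\pm,t)-\hat\theta_t$. From $\frac34\ge b_t(\hat\theta_t)\ge\frac{15}{16}\chi(a_-)-\frac1{16}$ we obtain $\chi(a_-)\le13/15$. Likewise $\chi(a_+)\ge-13/15$. If $\nu=0$, these force $\chi(a_\pm)=\pm1$, and (3.4) holds.

If $\nu>0$, they give $a_-/\nu\le3/2$ and $a_+/\nu\ge-3/2$. Also $a_+-a_-\ge s_\varepsilon$, by (2.1) and Lemma 3.1. So $[a_-/\nu,a_+/\nu]\cap[-2,2]$ has length at least $\min\{1/2,s_\varepsilon/\nu\}$. In both noise models $M_t(z)=H((\varphi(z,t)-\hat\theta_t)/\nu)$ for an increasing $H$. Since $\operatorname{sech}^2$ is $1$-Lipschitz, on $[-2,2]$ we have

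$$H'\ge\operatorname{sech}^2(2)-\sigma/\nu\ge0.06 .$$

This proves (3.4).

Put $V=m^{-1}\sum_t(1-\beta_t)\mathbb E[M_t(Z)v]$. Lemmas 3.1 and 3.2 give

$$V\in\mathcal K,\qquad\langle V,\bar g\rangle\ge\lambda:=\min\{1,s_\varepsilon/\nu\}/40000 .$$

For location-free noise, $\mathbb EG=V$. Otherwise, use $|\tanh''|\le1$ and the zero conditional mean of $\xi_t$. Taylor's theorem shows that $\mathbb E[\operatorname{sgn}(Y_t-\hat\theta_t)\mid v_t=v]$ is within $\sigma^2/(2\nu^2)$ of $M_t(Z)$. Since $\mathbb E|\langle v,a\rangle|\le1$ for every unit vector $a$, (2.2) gives

$$\|\mathbb EG-V\|\le\sigma^2/(2\nu^2)\le\lambda/8.$$

By independence, $\mathbb E\|G-\mathbb EG\|^2\le n/m$. Chebyshev's inequality and (2.3) then give $\|G-V\|\le\lambda/4$ with conditional probability at least $0.95$. In that case

$$\langle d,\bar g\rangle\ge\frac{3/4}{\sqrt2+1/4}>0.45 .$$

Removing the conditioning, $\mathbb E\langle d,\bar g\rangle\ge0.9\cdot0.45-0.1>0.3$. ∎

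**Remark 3.4.** If $\sigma=\delta=0$, the proofs use only strict monotonicity of $\varphi(\cdot,t)$. Condition (2.1) can then be replaced by that property, here and in Theorem 4.1.

### 3.4. Time Columns for Additive Drift

For an additive channel $\varphi(z,t)=z+\mu(t)$, a projection can replace (2.4)–(2.5). This is a randomized counterpart of the time column in [20]. Let $\mathcal H\subset\mathbb R^m$ be a linear space of dimension $r\le m/2$ that contains the constants. Let $P$ be the orthogonal projector onto $\mathcal H^\perp$, and define

$$\hat g=\frac{\sqrt{n+2}}{h(m-r)}\sum_t(PF)_t\,v_t,\qquad \delta_2^2=\frac{\|P\mu\|^2}{m}. \tag{3.5}$$

**Proposition 3.5.** *For every $x$ and every noise law in Assumption 2.1,*

$$\mathbb E\|\hat g-g\|\le\frac{\varepsilon}{50}+C\sqrt{\frac nm}\Big(\|g\|+\varepsilon+\varepsilon\,\frac{\sigma+\delta_2}{s_\varepsilon}\Big). \tag{3.6}$$

*If $m\ge C_0n\big(1+(\sigma^2+\delta_2^2)/s_\varepsilon^2\big)$, the direction $d=\hat g/\|\hat g\|$ satisfies*

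$$\mathbb E\langle g,d\rangle\ge\tfrac12\|g\|-\tfrac15\varepsilon. \tag{3.7}$$

*Proof.* Put $U_t=\langle g,v_t\rangle+\rho(v_t)$ and $a=\|g\|+\varepsilon/50$. Then $\mathbb EU_t=0$ and $\mathbb EU_t^2\le a^2$. Since $P$ annihilates constants, (3.1) gives

$$(m-r)\hat g=\sum_tP_{tt}U_tv_t+\sum_{t<j}P_{tj}(U_jv_t+U_tv_j)+\frac{\sqrt{n+2}}h\Big(\sum_t(P\mu)_tv_t+\sum_t(P\xi)_tv_t\Big).$$

We bound the four sums using $\operatorname{tr}P=\|P\|_F^2=m-r$.

- The first has mean $(m-r)(g+\mathbb E[\rho v])$, where $\|\mathbb E[\rho v]\|\le\varepsilon/50$. Its variance is at most $m(n+2)a^2$.
- The terms of the second are centered and pairwise orthogonal. Its second moment is at most $2mna^2$.
- The third has second moment $mn\delta_2^2$.
- Given the probes, the $\xi_t$ are independent and centered. So the fourth has second moment at most $mn\sigma^2$.

These bounds prove (3.6). Inequality (3.7) follows from $\langle g,d\rangle\ge\|g\|-2\|\hat g-g\|$. ∎

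No condition number of the time columns enters (3.6).

## 4. Convergence and Complexity Analysis

### 4.1. Expected Iteration and Oracle Complexity

Let $K_\varepsilon=\min\{k:\|\nabla f(x_k)\|\le\varepsilon\}$, and let $N_\varepsilon=mK_\varepsilon$ be the corresponding number of evaluations.

**Theorem 4.1 (Main theorem).** *Let Assumptions 2.1 and 2.2 hold, and run Algorithm 2.1 with (2.2)–(2.3). Then*

$$\mathbb EN_\varepsilon\le400\,mT .$$

*A point $\hat x$ drawn uniformly from the first $\lceil400T\rceil$ iterates satisfies $\mathbb E\|\nabla f(\hat x)\|\le6\varepsilon$.*

*In particular, suppose $r$ and $\delta$ are valid for every window length, and take the least $m$ allowed by (2.3). Then*

$$\mathbb EN_\varepsilon\le CT\cdot\begin{cases}n+r+n\omega^2(\sigma^2+\delta^2)&\text{for location-free noise},\\ n+r+n\omega^2(\sigma^2+\delta^2)+n\omega^4\sigma^4&\text{otherwise}.\end{cases}$$

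*Both bounds are $O\big((n+r)L\Delta\varepsilon^{-2}\big)$ when $\varepsilon\ge n^{1/4}\sqrt{L(\sigma+\delta)}$.*

*Proof.* Write $g_k=\nabla f(x_k)$. Smoothness and $Lh=\varepsilon/100$ give

$$f(x_k)-f(x_{k+1})\ge h\big(\langle g_k,d_k\rangle-\varepsilon/200\big). \tag{4.1}$$

On $\{k<K_\varepsilon\}$, Theorem 3.3 shows that the conditional mean of the right side is at least $h\varepsilon/4$. Summing over $k<\min\{K_\varepsilon,K\}$ for a fixed $K$ yields

$$\Delta\ge\tfrac14h\varepsilon\,\mathbb E\min\{K_\varepsilon,K\}.$$

Letting $K\to\infty$ gives $\mathbb EK_\varepsilon\le400T$.

When $\|g_k\|<\varepsilon$, we still have $\langle g_k,d_k\rangle\ge-\|g_k\|$. Hence, for every $k$,

$$\mathbb E\langle g_k,d_k\rangle\ge0.3\,\mathbb E\|g_k\|-1.3\,\varepsilon. \tag{4.2}$$

Sum (4.1) over $k<K=\lceil400T\rceil$ and use $\Delta/(hK)\le\varepsilon/4$. This gives $0.3\,\mathbb E\|\nabla f(\hat x)\|\le1.555\,\varepsilon$. The remaining statements follow by substituting (2.2) into (2.3). ∎

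**Remark 4.2 (Comparison with [20]).** The hypotheses concern only $f$ and the channel, and there is no noise floor. The method does need valid bounds on $L$, $\sigma$, $\delta$ and the minimal gain. The theorem is about the same problem as [20], but it makes no claim about the iterates of TOBYQA.

### 4.2. Specific Drift Classes

**Corollary 4.3.** *Let Assumption 2.1 hold. In parts 1–3, suppose that the noise is location-free or that $\omega\sigma\le1$.*

1. *If every level curve lies in a known $r$-dimensional linear space, then $\mathbb EN_\varepsilon=O\big(T(n+r+n\omega^2\sigma^2)\big)$.*
2. *If every level curve satisfies a homogeneous linear recurrence of order at most $q$, with unknown constant coefficients that may depend on the level, then $\mathbb EN_\varepsilon=O\big(T(n+q\log(2q)+n\omega^2\sigma^2)\big)$.*
3. *If $\varphi(z,\cdot)\in C^p(\mathbb R)$ and $|\partial_t^p\varphi|\le L_\mu$ for a fixed $p\ge1$, then $\mathbb EN_\varepsilon=O_p\big(nT(1+\omega^2(\sigma^2+L_\mu^2))\big)$.*
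4. *For additive channels, the estimator (3.5) attains the bounds of parts 1 and 3 under every noise law in Assumption 2.1.*

*Proof.* Part 1 is Theorem 4.1 with $\delta=0$.

For part 2, the values of a curve on a window are polynomials of degree at most $m$ in $2q$ parameters, namely the coefficients and the initial values. Warren's theorem [17] states that $j\ge k$ real polynomials of degree at most $D$ in $k$ variables take at most $(4eDj/k)^k$ strict sign patterns. The pseudo-dimension is therefore at most $2q\log_2(4em^2)$. Thus $m\ge C_0r$ holds whenever $m\ge Cq\log(2q)$.

For part 3, put $\ell=\lceil C_0\rceil p$ and take $m\ge\ell$. Split the window into blocks with lengths in $[\ell,2\ell)$. Let $\mathcal H_k$ consist of the sequences that are polynomials of degree less than $p$ on each block. Its dimension is at most $pm/\ell\le m/C_0$. Taylor expansion at the block midpoints gives $\delta=L_\mu\ell^p/p!$, independently of $m$.

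For part 4, add the constants to these spaces. The approximation errors above are uniform, so $\delta_2\le\delta$. Inequality (3.7) implies the conclusion of Theorem 3.3, and the proof of Theorem 4.1 applies. ∎

Six of the seven benchmark channels in [20] have the form (1.1), and all six are covered.

| Channel in [20] | Level curves | Part | Dependence on drift size |
|---|---|---|---|
| Static, LinearDrift, MultCoupling | affine | 1, with $r=2$ | none |
| PeriodicAdd, PeriodicMult | constant plus sinusoid, period unknown | 2, with $q=3$ | only through the minimal gain |
| ChaoticDrift | bounded second derivative | 3 or 4, with $p=2$ | $L_\mu^2$ is added to $\sigma^2$ |

### 4.3. Polynomial Drift

Polynomial time columns are proposed as an open direction in [20]. Corollary 4.3 charges $O(pT)$ for degree $p$, because it refits the drift in every window. For additive drift, keeping all past reference measurements does better.

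We use Rakhmanov's theorem [12]. Let a polynomial of degree at most $p<R$ be bounded by $1$ at the $R$ equidistant points $(2j-1-R)/R$ of $(-1,1)$. Then, for $x^2<1-p^2/R^2$, its modulus at $x$ is at most

$$C\log\frac{\pi}{\arctan\big(\frac Rp\sqrt{1-p^2/R^2-x^2}\big)} .$$

This is bounded by an absolute constant when $1-|x|\ge2p^2/R^2$. After an affine change of variable, every polynomial $Q$ of degree at most $p$ satisfies

$$|Q(y)|\le C\max_{j=1,\dots,R}|Q(j)|\qquad\text{whenever }\min\{y-1,\,R-y\}\ge2p^2/R. \tag{4.3}$$

**Theorem 4.4.** *Let Assumption 2.1 hold with $\varphi(z,t)=z+\mu(t)$, where $\mu$ is an arbitrary polynomial of degree at most $p$, and $p\ge1$ is known. Some method returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le6\varepsilon$ after*

$$O\big(p\sqrt T+nT(1+\omega^2\sigma^2)\big)$$

*evaluations.*

*Proof.* Set $R_0=\lceil2p\sqrt T\rceil$ and $m=\lceil p/\sqrt T+C_1n(1+\sigma^2/s_\varepsilon^2)\rceil$, with $C_1$ large. Query $x_0$ at the first $2R_0$ times. Then run $\lceil400T\rceil$ iterations, each occupying $4m$ times. At the $m$ odd times in the first half of an iteration, probe around the current iterate. At all other times, query $x_0$. The total number of evaluations is as claimed.

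Suppose an iteration ends at time $2R$. Every even time so far has measured the polynomial $f(x_0)+\mu$ with noise. For a probe time $t$ of this iteration,

$$R-t/2\ge m\ge2p^2/R,\qquad t/2-1\ge R_0-\tfrac12\ge2p^2/R .$$

By (4.3) and the Hahn–Banach theorem, there are deterministic weights with $\sum_{j\le R}|c_{tj}|\le C$ such that $Q(t)=\sum_jc_{tj}Q(2j)$ for every $Q$ of degree at most $p$. Writing $y_t$ for the probed point, we obtain

$$F_t-\sum_jc_{tj}F_{2j}=f(y_t)+\tilde\mu_t+\xi_t,\qquad \tilde\mu_t=-f(x_0)-\sum_jc_{tj}\xi_{2j}.$$

Apply (3.5) to these $m$ corrected values, with $\mathcal H$ the constants, and take the step $-h\hat g/\|\hat g\|$.

Condition on the past and on the reference noise through time $2R$. This fixes $x_k$ and $\tilde\mu$, and it does not change the joint law of the current probes and their noise. So (3.6) holds conditionally, with a random $\delta_2$. The reference errors are uncorrelated, which gives $\mathbb E\delta_2^2\le C^2\sigma^2$. Taking full expectations in (3.6) yields

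$$\mathbb E\langle g_k,d_k\rangle\ge\tfrac12\mathbb E\|g_k\|-\tfrac15\varepsilon .$$

This implies (4.2), and the proof of Theorem 4.1 gives the bound for a uniformly drawn iterate. ∎

## 5. Lower Bounds and Minimax Complexity

In this section $x_0=0$, the query at time $t$ is denoted by $x_t$, and

$$F_t=f(x_t)+\mu(t)+\xi_t$$

with independent $\xi_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. For a known linear space $\mathcal M$ of drifts, let $N^*(\mathcal M)$ be the least budget with which some randomized method returns an $\varepsilon$-stationary point with probability at least $2/3$. The guarantee must hold for every admissible $f$ and every $\mu\in\mathcal M$. Queries and outputs are unrestricted.

### 5.1. Drift as a Feedback Delay

Suppose a drift can imitate a unit impulse at time $j$ until time $j+w-1$. Then the value queried at time $j$ cannot be used during that period.

**Proposition 5.1 (Delay principle).** *There are absolute constants $c\in(0,1)$ and $C$ with the following property. Let $J=\lfloor cT\rfloor\ge1$, let $w\ge1$ be an integer, put $N=wJ$, and assume $n\ge CJ\log(2N)$. Suppose that for each $j\le N$ some $\pi_j\in\mathcal M$ satisfies*

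$$|\pi_j(t)-1\{t=j\}|\le\eta:=\frac{\sigma}{8wN\Delta}\qquad(1\le t\le j+w-1). \tag{5.1}$$

*Then $N^*(\mathcal M)\ge N$.*

*Proof.* **Step 1: the objective.** The chain function of [4] is

$$D_J(y)=-\Phi(y_1)+\sum_{i=2}^J\big[\Psi(-y_{i-1})\Phi(-y_i)-\Psi(y_{i-1})\Phi(y_i)\big].$$

Here $\Phi(a)=\sqrt e\int_{-\infty}^ae^{-u^2/2}du$, while $\Psi(a)=\exp(1-(2a-1)^{-2})$ for $a>1/2$ and $\Psi(a)=0$ otherwise. The following facts are from [4, Lemma 2] and [2, Lemma 2]:

- $\nabla D_J$ is $152$-Lipschitz and $\|\nabla D_J\|_\infty\le23$.
- If $|y_J|<1$, then some $j$ has $|y_j|<1$ and $|\partial_jD_J(y)|>1$.

The definition also gives $|D_J|\le12J$, $D_J(0)<0$, and

$$D_J(y)=D_k(y_1,\dots,y_k)\quad\text{if }|y_i|\le\tfrac12\text{ for all }i\ge k. \tag{5.2}$$

Take $J$ disjoint blocks $x^{(i)}$ of $n'=\lfloor n/J\rfloor$ coordinates. Let $a_1,\dots,a_J$ be independent and uniform in $\{\pm1/\sqrt{n'}\}^{n'}$. With $R=230$, put

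$$\alpha_i=\sqrt{1+\|x^{(i)}\|^2/R^2},\qquad y_i(x)=\frac{\langle a_i,x^{(i)}\rangle}{\alpha_i},\qquad \bar f(x)=D_J(y(x))+\frac{\|x\|^2}{10}.$$

The $y_i$ depend on disjoint blocks. Their gradients have norm at most $1/\alpha_i$, and their Hessians are bounded by an absolute constant. Hence $\nabla\bar f$ is $\ell_0$-Lipschitz for an absolute constant $\ell_0\ge1$.

We claim that $|y_J(x)|<1$ implies $\|\nabla\bar f(x)\|>1/2$. Take $j$ as in the second fact. If $\|x^{(j)}\|\ge R/2$, then $\alpha_j\ge\sqrt5/2$, and block $j$ of the gradient has norm at least $23-23/\alpha_j>2$. Otherwise $\alpha_j\le\sqrt5/2$, and the component of that block along $a_j$ has modulus

$$\Big|\partial_jD_J\,\frac{1-y_j^2/R^2}{\alpha_j}+\frac{\alpha_jy_j}5\Big|\ge\frac{1-R^{-2}}{\alpha_j}-\frac{\alpha_j}5>\frac12 .$$

Set $\lambda=2\ell_0\varepsilon/L$, $f(x)=2\varepsilon\lambda\,\bar f(x/\lambda)$, and $c=1/(48\ell_0)$. Then $f$ is admissible, and $\|\nabla f(x)\|>\varepsilon$ whenever $|y_J(x/\lambda)|<1$. Moreover $f=f_0+f_1$, where $f_0$ is a fixed quadratic and $f_1(x)=2\varepsilon\lambda D_J(y(x/\lambda))$ satisfies $|f_1|\le\Delta$.

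**Step 2: the drift hides recent values.** Consider a method with budget $N-1$, and count its output as query $N$. Fix its random seed. Draw $\mu=\sum_{j\le N}\gamma_j\pi_j\in\mathcal M$, with independent $\gamma_j\sim\mathcal N(0,\tau^2)$ and $\tau=\sigma/(\eta\sqrt N)$. On times $1,\dots,N$, the vector $\mu+\xi$ is Gaussian with covariance

$$\Sigma=\sigma^2I+\tau^2\sum_j\pi_j\pi_j^\top .$$

Let $A$ be lower triangular with positive diagonal and $A\Sigma A^\top=I$. Its row $A_t$ satisfies

$$\sigma^2\|A_t\|^2+\tau^2\sum_j\langle A_t,\pi_j\rangle^2=1 .$$

If $t-w<j\le t$, then (5.1) holds on the support of $A_t$. Hence

$$|A_{tj}|\le|\langle A_t,\pi_j\rangle|+\eta\|A_t\|_1\le\frac1\tau+\frac{\eta\sqrt N}\sigma=\frac1{4w\Delta\sqrt N}. \tag{5.3}$$

The observations are generated recursively by

$$\sum_{j\le t}A_{tj}\big(F_j-f_0(x_j)\big)=\sum_{j\le t}A_{tj}f_1(x_j)+\Xi_t, \tag{5.4}$$

where $\Xi=A(\mu+\xi)$ is standard Gaussian and independent of the $a_i$. Define the *delayed experiment* by keeping only the indices $j\le t-w$ in the sum on the right.

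Given the $a_i$ and the past, $F_t$ is Gaussian with variance $A_{tt}^{-2}$ in both experiments. By (5.3), the two means differ by at most $1/(4\sqrt N)$ standard deviations. The chain rule bounds the Kullback–Leibler divergence of the transcripts by $1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

**Step 3: one link per round.** Say that time $j$ belongs to round $k=\lceil j/w\rceil$. Define the *truncated experiment* from the delayed one by replacing $D_J$ with $D_k$ in $f_1(x_j)$. By induction on time, its queries and observations through round $k$ are functions of $\Xi$ and $a_1,\dots,a_{k-1}$ alone.

Since $\|x^{(i)}\|/\alpha_i\le R$, Hoeffding's inequality gives, for $j$ in round $k$ and $i\ge k$,

$$\mathbb P\big(|y_i(x_j/\lambda)|>\tfrac12\big)\le2e^{-n'/(8R^2)} .$$

There are at most $N^2$ such events. By the dimension condition, with probability at least $7/8$ none occurs. In that case (5.2) shows that the truncated and delayed transcripts coincide, and every query has $|y_J|\le1/2$.

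The output is therefore $\varepsilon$-stationary with probability at most $1/8$ in the delayed experiment, and at most $1/4$ in the true one. Averaging over the seed, we find a fixed pair $(f,\mu)$ on which the method succeeds with probability at most $1/4$. ∎

### 5.2. Sharp Rates

Let $\mathcal P_p$ be the space of polynomials of degree at most $p$. We quote two results.

**(a)** By [19], if $T\ge C$ and $n\ge CT\log(2+T)$, every randomized method that succeeds with probability $2/3$ needs $\Omega(nT)$ exact, drift-free evaluations.

**(b)** For integers $2\le w\le N$, there is a polynomial $Q$ of degree at most $C_1\sqrt{Nw}$ such that

$$|Q(i)-1\{i=w-1\}|\le e^{-w}\qquad(i=0,\dots,2N).$$

This is a special case of [18, Theorem 1], which builds on Paturi [10]. That theorem approximates a symmetric Boolean function on $N'$ bits, constant on the weights $w,\dots,N'-w$, to error $\eta'\in[2^{-N'},1/3]$. The approximant is a polynomial in the weight of degree $O\big(\sqrt{N'w}+\sqrt{N'\log(1/\eta')}\big)$. We may take $C_1\ge1$.

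**Theorem 5.2 (Minimax complexity).** *Let $p\ge1$, and suppose that, for a sufficiently large $C$,*

$$T\ge C,\qquad0<\sigma\le\frac{\varepsilon^2}{L\sqrt n},\qquad n\ge C\Big(T\log(pT)+\log\frac\Delta\sigma\Big).$$

1. *There is a $p$-dimensional space $\mathcal E_p$, the solution space of a linear recurrence of order $p$, with*
$$N^*(\mathcal E_p)=\Theta\Big((n+p)\,\frac{L\Delta}{\varepsilon^2}\Big).$$
2. *For polynomial drift,*
$$N^*(\mathcal P_p)=\Theta\Big(n\,\frac{L\Delta}{\varepsilon^2}+p\,\frac{\sqrt{L\Delta}}{\varepsilon}\Big).$$

*Proof.* For the upper bounds, apply Theorem 4.1 with $r=p+1$ and $\delta=0$ in part 1, and Theorem 4.4 in part 2. Run them at accuracy $\varepsilon/18$ and use Markov's inequality. The noise terms are $O(nT)$ because $\omega\sigma\le1$.

An exact oracle can simulate a noisy one with $\mu=0$. So (a) gives the lower bound $\Omega(nT)$ in both parts.

For part 1, take $w=p$ in Proposition 5.1. Note that $\Delta/\sigma\ge T$, so $\eta<1$. Let

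$$\mathcal E_p=\{\mu:\ \mu(t+p)=\mu(t)/\eta\ \text{ for all }t\ge1\}.$$

Let $\pi_j\in\mathcal E_p$ equal $1$ at $j$ and vanish off the residue class of $j$ modulo $p$. It has modulus at most $\eta$ before time $j$ and vanishes at $j+1,\dots,j+p-1$. Thus (5.1) holds, and $N^*(\mathcal E_p)\ge pJ=\Omega(pT)$.

For part 2, let $w=\lfloor p/(C_1\sqrt J)\rfloor$. If $w<n$, then $p\sqrt T=O(nT)$ and (a) suffices. Otherwise put $N=wJ$, take $Q$ from (b), and set

$$\pi_j(t)=Q(j+w-1-t).$$

Its degree is at most $C_1w\sqrt J\le p$. For $1\le t\le j+w-1$, it is within $e^{-w}$ of $1\{t=j\}$. Since $w\ge n\ge C\log(\Delta/\sigma)$ and $J\le T\le\Delta/\sigma$, we have

$$e^{-w}\le\frac{\sigma}{8w^2J\Delta}=\eta .$$

Proposition 5.1 gives $N^*(\mathcal P_p)\ge wJ=\Omega(p\sqrt T)$. In both parts $N\le pT$, so the dimension condition of the proposition holds. ∎

**Remark 5.3.** Part 1 shows that the term $rT$ in Theorem 4.1 cannot be improved, and that Corollary 4.3(2) is optimal in this regime up to the factor $\log(2q)$. By part 2, polynomial drift costs only a constant factor exactly when $p=O(n\sqrt T)$. The term $p\sqrt T$ requires noise: for $\sigma=0$, a set of $p+1$ queries at $x_0$ determines the drift up to a constant.

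## 6. Conclusion

For monotone drifting channels, a condition on the level curves can replace assumptions about an algorithm's trajectory. Above the threshold $n^{1/4}\sqrt{L(\sigma+\delta)}$, the resulting complexity is $O((n+r)L\Delta\varepsilon^{-2})$, however large the drift. Below the threshold it remains polynomial. In high dimension and above the threshold, this rate is optimal over classes of pseudo-dimension $r$, and additive polynomial drift has the smaller sharp cost $p\sqrt{L\Delta}/\varepsilon$.

We have not proved that the noise terms in Theorem 4.1 are optimal. In particular, the extra term for location-dependent noise in nonadditive channels may be reducible. Also open are an efficient implementation of (2.4) for general classes, adaptation to unknown $L$ and $\delta$, and the minimax rates in low dimension.
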